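# A Short Proof of a Corrected Coverage Theorem for Input-Output Uncertainty Comparisons

Claude

*Autonomous unpublished manuscript*

Simulated systems that share an estimated input model must be compared with allowance for both simulation noise and estimation error. Song and Nelson (2019) proposed plug-in and all-in input-output uncertainty comparisons (IOU-C) for this purpose. Their main theorem gives an asymptotic coverage guarantee for $m$ real-world observations and $m^\gamma$ regression design points, $0<\gamma<2$. We give a short proof of that guarantee with three corrections, each shown to be needed. The limit becomes a lower bound, the plug-in procedure requires $\gamma\ne1$, and for $\gamma\ge1$ the all-in procedure cannot in general halve its error probability. We keep the original assumptions of an asymptotically normal estimator, smooth means and bounded fourth moments. We also require explicitly that covariance matrices be continuous and nonsingular, that the moment bound hold at the estimate itself, and that multivariate quantiles be chosen by a regular rule. The proof replaces the gradient by a secant slope, for which the linear error model is exact.

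*Key words:* optimization via simulation, input uncertainty, multiple comparisons with the best, asymptotic coverage

## 1. Introduction

A simulation study often compares $k$ systems under one input distribution whose parameter $\theta^c$ is estimated from $m$ observations. More replications reduce the simulation noise but leave the estimation error untouched. Confidence intervals for real-world differences therefore need a width for each source of error.

Earlier work relevant here falls into three groups. The first supplies the ingredients. Chang and Hsu (1992) obtain multiple comparisons with the best (MCB) from one-sided comparisons with each system as a control. Cheng and Holland (1997) quantify input uncertainty by linearizing the mean response.

The second group combines these ingredients in parametric models and contains the closest work, Song and Nelson (2019), hereafter SN. They run $n$ replications at the estimate and fit a regression at $B=m^\gamma$ nearby points. Their *plug-in* procedure treats the fitted gradients as exact, whereas their *all-in* procedure optimizes over confidence regions. Their Theorem 2 asserts that, for both procedures and all $0<\gamma<2$, the one-sided comparisons have coverage tending to $(1-\alpha_1)(1-\alpha_2)$. Here $\alpha_1$ and $\alpha_2$ are the error probabilities assigned to input uncertainty and simulation noise.

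As SN describe it, the proof has at least six lemmas. It uses four moment conditions, the Berry–Esseen theorem, uniform convergence of conditional distributions, and asymptotic independence of two confidence regions. We follow the May 2018 manuscript of SN and its account of the proof; we have not checked that proof in their electronic companion.

The third group is nonparametric. Gonzalez-Hodar et al. (2025) prove a lower bound on the limiting coverage of a different procedure, based on empirical likelihood, when simulation effort grows faster than the data size. We know of no proof for the IOU-C procedures other than SN's.

*Theorem 2 of SN is false as printed, so we prove a corrected statement.* Under the smoothness, moment, covariance and quantile conditions of Assumption 1, we obtain the following.

1. The plug-in procedure has limit inferior of coverage at least $(1-\alpha_1)(1-\alpha_2)$ for every $\gamma\in(0,2)$ except $\gamma=1$. At $\gamma=1$ it can undercover.
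2. The all-in procedure, calibrated as in SN, satisfies the same bound for $\gamma<1$ and can undercover for every $\gamma\in[1,2)$. With a factor $1/2$ removed from its calibration, it satisfies the bound for every $\gamma\in(0,2)$.
3. These bounds need no relation between $m$ and $n$. They allow linearly dependent gradient differences and systems with identical gradients.

Two devices shorten the proof. We regard the regression as estimating the *secant slope* between the true and estimated parameters, so no Taylor remainder enters the coverage event. We also freeze the estimate along a deterministic sequence, so Lyapunov's central limit theorem suffices and no asymptotic independence has to be proved. Both devices are classical. The first is the mean-value form of the delta method, and the second is standard in bootstrap theory (Beran 1984). The factorization (1) below is SN's, as is the use of confidence regions in the manner of Scheffé (1953).

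Section 2 illustrates the corrections. Sections 3–5 describe the procedures, and Section 6 states the assumptions and the theorem. All proofs are in the appended companion, where Sections EC.1 and EC.2 contain the entire proof of the theorem.

## 2. Illustration

Suppose the data are normal with unit variance and unknown mean $\theta^c=0$. System $j$ outputs $\beta_j\theta$ plus independent normal noise of variance $\tau^2/2$. With $n=m^2$ replications, the noise in the sample means is negligible. In units of $m^{-1/2}$, the error in comparing system 1 with system $\ell$ is asymptotically $g_\ell Z$, where $g_\ell=\beta_1-\beta_\ell$ and $Z$ is standard normal. The regression estimates $g_\ell$ with standard error about $\tau\sqrt{m/B}$.

First take $k=2$ and $g_2=1$. The plug-in width is proportional to $|\widehat g_2|$. If $\gamma>1$, the estimate is consistent and the width is asymptotically correct. If $\gamma<1$, noise inflates the estimate and the width is larger than necessary. At $\gamma=1$ the width stays random, and short intervals can lose more coverage than long ones gain.

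Next take $k=3$ and $(g_2,g_3)=(1,-1)$. The two one-sided comparisons now constrain both tails of $Z$. An error probability for a two-sided region therefore cannot be halved merely because each comparison is one-sided. Proposition 2 makes both failures precise.

## 3. Framework for the Comparisons

Fix a control system $i$ and let $d=k-1$. Vectors in $\mathbb R^d$ are indexed by $\ell\ne i$, and vector inequalities hold coordinatewise. We write $|\cdot|$ for the Euclidean or Frobenius norm, $A_\ell$ for row $\ell$ of a matrix $A$, and $\Phi$ for the standard normal distribution function.

One run of all systems at parameter $\theta$, with common random numbers, gives
$$D(\theta)=\big(Y_i(\theta)-Y_\ell(\theta)\big)_{\ell\ne i}=\mu(\theta)+\xi(\theta),$$
where $\xi(\theta)$ has mean zero and covariance matrix $V(\theta)$. The estimator $\widehat\theta$ takes values in $\Theta\subset\mathbb R^p$ and has estimated covariance matrix $\Sigma(\widehat\theta)/m$.

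Given $\widehat\theta$, each procedure performs two independent experiments. A regression experiment yields a vector of widths $w^{(1)}$. A set of $n$ i.i.d. replications at $\widehat\theta$ yields a sample mean $\bar D$ and widths $w^{(2)}$. Theorem 2 of SN concerns the event
$$\mathcal C=\{\bar D-\mu(\theta^c)\ge -w^{(1)}-w^{(2)}\},$$
from which their MCB intervals are derived. It contains the intersection of
$$\mathcal C_1=\{\mu(\widehat\theta)-\mu(\theta^c)\ge-w^{(1)}\}\quad\text{and}\quad\mathcal C_2=\{\bar D-\mu(\widehat\theta)\ge-w^{(2)}\}.$$
Conditional independence gives
$$\Pr\{\mathcal C\mid\widehat\theta\}\ge\Pr\{\mathcal C_1\mid\widehat\theta\}\Pr\{\mathcal C_2\mid\widehat\theta\}.\tag{1}$$

## 4. An Exact Model of Common-Input-Data Effects

The vector $\mu(\widehat\theta)-\mu(\theta^c)$ collects the differences between what SN call common-input-data (CID) effects. They approximate it using the Jacobian $J$ of $\mu$ at $\theta^c$. We average the Jacobian instead. For $\widehat\theta$ near $\theta^c$, put
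$$L=\big(\Sigma(\widehat\theta)/m\big)^{1/2},\qquad u=L^{-1}(\widehat\theta-\theta^c),\qquad A=\int_0^1J\big(\theta^c+t(\widehat\theta-\theta^c)\big)\,dt\;L.$$
The fundamental theorem of calculus gives $\mu(\widehat\theta)-\mu(\theta^c)=Au$ exactly, so
$$\mathcal C_1=\{Au+w^{(1)}\ge0\}.\tag{2}$$

A *local sequence with limit* $v\in\mathbb R^p$ is a deterministic sequence of values of $\widehat\theta$ in $\Theta$ such that $\sqrt m(\widehat\theta-\theta^c)\to\Sigma(\theta^c)^{1/2}v$. Along it, probabilities refer only to the two simulation experiments. The quantities $L$, $A$ and $u$ are then deterministic, and $u\to v$ under Assumption 1.

## 5. Confidence Interval Widths

Fix $\alpha_1,\alpha_2\in(0,1/2)$. A *quantile rule of level* $1-\delta$ assigns to each positive semidefinite $d\times d$ matrix $K$ a vector $q(K)$ with $\Pr\{\mathrm N(0,K)\le q(K)\}\ge1-\delta$. Let $q^{(1)}$ and $q^{(2)}$ be rules of levels $1-\alpha_1$ and $1-\alpha_2$.

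### 5.1. Widths due to CID Effects

Let $B=\lceil m^\gamma\rceil$. Draw $z_1,\dots,z_B$ independently from $\mathrm N(0,I_p)$, and make one independent run at each design point $\widehat\theta+Lz_b$. As in SN, the simulator is understood to be defined at these points. Regress the outputs on $z_b$ by least squares with an intercept. Let $\widehat A$ be the $d\times p$ slope matrix, $\widehat V$ the sample covariance matrix of the residuals, and $M=\sum_b(z_b-\bar z)(z_b-\bar z)^\top$.

The **plug-in** widths are
$$w^{(1)}=q^{(1)}(\widehat A\widehat A^\top).\tag{3}$$
For the **all-in** widths, choose $\alpha_{11},\alpha_{12}\in(0,1)$. Let $c_1^2$ be the $(1-\alpha_{11})$-quantile of $\chi^2_{dp}$ and $c_2^2$ the $(1-\alpha_{12})$-quantile of $\chi^2_p$. Then
$$w^{(1)}_\ell=\max\Big\{-A'_\ell u' :\ \big|\widehat V^{-1/2}(A'-\widehat A)M^{1/2}\big|\le c_1,\ |u'|\le c_2\Big\}.\tag{4}$$

These are SN's widths in standardized coordinates. In their notation, the rows of $\widehat AL^{-1}$ are $(\widehat\beta_i-\widehat\beta_\ell)^\top$ and $\mathbf S_{pp}=(LML)^{-1}$, so (4) is their problem $\mathcal P_{i\ell}$. Where a required inverse does not exist, the widths may be defined arbitrarily; that event has vanishing probability.

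SN calibrate the all-in procedure by $\alpha_1=(\alpha_{11}+\alpha_{12}-\alpha_{11}\alpha_{12})/2$, that is,
$$(1-\alpha_{11})(1-\alpha_{12})=1-2\alpha_1.\tag{5}$$
Without the factor $1/2$, the calibration is
$$(1-\alpha_{11})(1-\alpha_{12})=1-\alpha_1.\tag{6}$$

We need one fact about the regression. Write $V^c=V(\theta^c)$.

**Proposition 1.** *Suppose Assumption 1(i)–(iii) and (iv)(a) in Section 6 hold and $0<\gamma<2$. Along every local sequence,*
$$\sqrt B(\widehat A-A)\xrightarrow{D}(V^c)^{1/2}G,\qquad\widehat V\xrightarrow{p}V^c,\qquad M/B\xrightarrow{p}I_p,$$
*where $G$ is a $d\times p$ matrix of independent standard normal variables.*

The proof is in Section EC.1.

### 5.2. Widths due to Stochastic Error

Both procedures use $w^{(2)}=q^{(2)}(S/n)$, where $S$ is the sample covariance matrix of the $n$ replications of $D(\widehat\theta)$.

## 6. Asymptotic Validity

We impose the following conditions for each control $i$.

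**Assumption 1.**

(i) $\sqrt m(\widehat\theta-\theta^c)\xrightarrow{D}\mathrm N(0,\Sigma(\theta^c))$, and $\Sigma(\cdot)$ is continuous and positive definite at $\theta^c$.

(ii) $\mu$ is twice continuously differentiable near $\theta^c$.

(iii) $V(\cdot)$ is continuous and positive definite at $\theta^c$.

(iv) (a) $\mathrm E[\,|\xi(\widehat\theta+Lz_1)|^4\mid\widehat\theta\,]$ is bounded over $m$ and $\widehat\theta\in\Theta$. (b) $\mathrm E|\xi(\theta)|^4$ is bounded for $\theta$ near $\theta^c$.

(v) The widths are computed exactly, and both quantile rules are *regular*: each coordinate is lower semicontinuous, and $q(t^2K)=tq(K)$ for $t>0$.

These conditions correspond to parts (ii)–(iv), (v)(c), (vi) and (vii) of SN's Assumption 1. Their moment conditions (v)(a), (b) and (d) are not used. Our wording goes beyond theirs in three places.

First, SN list only continuity and positivity of the marginal output variances. However, they treat $\Sigma(\widehat\theta)$, $\widehat V$ and $S$ as consistent, and they invert the first two. Parts (i) and (iii) state the matrix conditions behind those steps.

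Second, SN bound fourth moments only at the design points. That suffices when $n\to\infty$ before $m\to\infty$, and part (iv)(b) can then be omitted. It cannot be omitted for the joint limit.

Third, a multivariate quantile is not unique, and an arbitrary selection can destroy coverage. The usual equicoordinate and studentized rules are both regular. Section EC.4 proves the claims in this paragraph and the preceding one.

**Theorem 1.** *Suppose Assumption 1 holds and $B=\lceil m^\gamma\rceil$ with $0<\gamma<2$. For each control $i$,*
$$\liminf_{m,n\to\infty}\Pr\{\mathcal C\}\ge\kappa\,(1-\alpha_2),$$
*where $\kappa$ is given by the following table.*

| Procedure | $0<\gamma<1$ | $\gamma=1$ | $1<\gamma<2$ |
|---|---|---|---|
| Plug-in | $1$ | excluded | $1-\alpha_1$ |
| All-in | $1$ | $(1-\alpha_{11})(1-\alpha_{12})$ | $1-\alpha_{12}$ |

*In particular, the limit inferior is at least $(1-\alpha_1)(1-\alpha_2)$ for the plug-in procedure when $\gamma\ne1$, and for the all-in procedure with calibration (6) for every $\gamma\in(0,2)$.*

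The proof is in Section EC.2. Under SN's calibration (5), the theorem gives the nominal all-in bound if $\gamma<1$, or if $\gamma>1$ and $\alpha_{12}\le\alpha_1$. It always gives $(1-2\alpha_1)(1-\alpha_2)$. At the settings of SN's experiments ($\gamma=1.1$, $\alpha_{12}=0.0703$, $1-\alpha_2=0.9^{1/3}$), the all-in bound exceeds $0.897$, against a nominal $0.9$.

The next result, proved in Section EC.3, shows that each correction is needed.

**Proposition 2.** *There are linear Gaussian models satisfying both Assumption 1 and SN's assumptions in which, with $n=m^2$ and suitable error probabilities, $\Pr\{\mathcal C\}$ converges to a limit that is*

*(a) above $(1-\alpha_1)(1-\alpha_2)$, for the plug-in procedure and any $\gamma\in(1,2)$;*

*(b) below $(1-\alpha_1)(1-\alpha_2)$, for the plug-in procedure and $\gamma=1$;*

*(c) below $(1-\alpha_1)(1-\alpha_2)$, for the all-in procedure with calibration (5) and any $\gamma\in[1,2)$.*

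These examples concern the event $\mathcal C$ in SN's theorem. We make no claim that the MCB intervals derived from it undercover.

## References

Beran R (1984) Bootstrap methods in statistics. *Jahresbericht der Deutschen Mathematiker-Vereinigung* 86:14–30.

Chang JY, Hsu JC (1992) Optimal designs for multiple comparisons with the best. *Journal of Statistical Planning and Inference* 30(1):45–62.

Cheng RCH, Holland W (1997) Sensitivity of computer simulation experiments to errors in input data. *Journal of Statistical Computation and Simulation* 57(1–4):219–241.

Gonzalez-Hodar J, Milz J, Song E (2025) Nonparametric robust comparison of solutions under input uncertainty. arXiv:2511.04457.

Scheffé H (1953) A method for judging all contrasts in the analysis of variance. *Biometrika* 40:87–104.

Song E, Nelson BL (2019) Input–output uncertainty comparisons for discrete optimization via simulation. *Operations Research* 67(2):562–576.

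van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge, UK: Cambridge University Press).

---

# Electronic Companion

Besides Slutsky's lemma and elementary integration theory, we use three textbook facts; see van der Vaart (1998, Chapter 2).

**(T1)** Let $X_1,\dots,X_\nu$ be i.i.d. centered random vectors whose law may change as $\nu\to\infty$, with $\operatorname{Cov}(X_1)\to K$. If $\mathrm E|X_1|^3$ is bounded, then $\nu^{-1/2}\sum_jX_j\xrightarrow{D}\mathrm N(0,K)$ (Lyapunov). If $\mathrm E|X_1|^4$ is bounded, then also $\nu^{-1}\sum_jX_jX_j^\top\xrightarrow{p}K$ (Chebyshev).

**(T2)** If random vectors satisfy $X_j\xrightarrow{D}X$, then copies of them on one probability space converge almost surely (Skorokhod).

**(T3)** If $X_j\xrightarrow{D}X$ and $O$ is open, then $\liminf_j\Pr\{X_j\in O\}\ge\Pr\{X\in O\}$ (portmanteau).

## EC.1. Proof of Proposition 1

Fix a local sequence. Put $\Delta=\widehat\theta-\theta^c$, $h_b=Lz_b$ and $x_b=(1,z_b^\top)^\top$. Write the $b$th output as
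$$\mu(\widehat\theta)+Az_b+r_b+\xi_b,$$
where $\xi_b$ is its simulation noise and $r_b=\mu(\widehat\theta+h_b)-\mu(\widehat\theta)-Az_b$.

*Nonlinear terms.* The Jacobian is Lipschitz, with constant $C$, on a ball about $\theta^c$. Since $\Delta$ and $L$ are $O(m^{-1/2})$,
$$\mathrm E\sum_b(|\Delta|+|h_b|)^4=O(B/m^2)\to0.$$
Hence all design points lie in that ball with probability tending to one. On this event,
$$|r_b|=\Big|\int_0^1\big[J(\widehat\theta+th_b)-J(\theta^c+t\Delta)\big]h_b\,dt\Big|\le C(|\Delta|+|h_b|)^2.$$
The two displays give
$$\sum_b|r_b|^2\xrightarrow{p}0.\tag{EC.1}$$

*Noise terms.* The matrices $\xi_bx_b^\top$ are i.i.d. and centered. By Hölder's inequality and Assumption 1(iv)(a),
$$\mathrm E|\xi_1x_1^\top|^3\le(\mathrm E|\xi_1|^4)^{3/4}(\mathrm E|x_1|^{12})^{1/4}=O(1).$$
With rows stacked, their covariance matrix is $\mathrm E[V(\widehat\theta+Lz_1)\otimes x_1x_1^\top]$. For each value of $z_1$, the integrand converges to $V^c\otimes x_1x_1^\top$. Its norm is at most $\mathrm E[\,|\xi_1x_1^\top|^2\mid z_1]$, which has a bounded moment of order $3/2$ by Jensen's inequality. By uniform integrability, the covariance matrix tends to $V^c\otimes I_{p+1}$. In particular, $\operatorname{Cov}(\xi_1)\to V^c$. Now (T1) gives
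$$B^{-1/2}\sum_b\xi_bx_b^\top\xrightarrow{D}(V^c)^{1/2}G^+,\qquad B^{-1}\sum_b\xi_b\xi_b^\top\xrightarrow{p}V^c,\tag{EC.2}$$
where $G^+$ is a $d\times(p+1)$ matrix of independent standard normal variables.

*Least squares.* The law of large numbers gives $Q=B^{-1}\sum_bx_bx_b^\top\xrightarrow{p}I_{p+1}$ and $M/B\xrightarrow{p}I_p$. By (EC.1) and the Cauchy–Schwarz inequality, (EC.2) remains true with $\zeta_b=\xi_b+r_b$ in place of $\xi_b$. The fitted coefficients differ from $(\mu(\widehat\theta),A)$ by
$$H=\Big(B^{-1}\sum_b\zeta_bx_b^\top\Big)Q^{-1}.$$
Thus $\sqrt BH\xrightarrow{D}(V^c)^{1/2}G^+$, and the last $p$ columns of $H$ are $\widehat A-A$. Finally,
$$\frac{B-1}{B}\,\widehat V=B^{-1}\sum_b\zeta_b\zeta_b^\top-HQH^\top\xrightarrow{p}V^c.\qquad\square$$

## EC.2. Proof of Theorem 1

**Step 1: Freeze the estimate.** Fix any sequence of pairs $(m,n)$ with both entries tending to infinity. By (T2), we may assume that $\widehat\theta$ is almost surely a local sequence whose limit is $Z\sim\mathrm N(0,I_p)$. This does not change the expectation of either side of (1), since both are functions of $\widehat\theta$. By Fatou's lemma, it suffices to find $f\ge0$ with $\mathrm Ef(Z)\ge\kappa$ such that, along every local sequence with limit $v$,
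$$\liminf\Pr\{\mathcal C_2\}\ge1-\alpha_2,\qquad\liminf\Pr\{\mathcal C_1\}\ge f(v).$$
Fix such a sequence for the rest of the proof.

**Step 2: Stochastic error.** Let $W=\sqrt n(\bar D-\mu(\widehat\theta))$, so that $\mathcal C_2=\{W+q^{(2)}(S)\ge0\}$. By (T1) and Assumption 1(iii) and (iv)(b), $(W,S)\xrightarrow{D}(W^c,V^c)$ with $W^c\sim\mathrm N(0,V^c)$. Lower semicontinuity makes the set $\{(x,K):x+q^{(2)}(K)>0\}$ open. Hence (T3) gives
$$\liminf\Pr\{\mathcal C_2\}\ge\Pr\{-W^c<q^{(2)}(V^c)\}\ge1-\alpha_2.$$
The last inequality holds because $W^c$ is symmetric and its coordinates have no atoms.

**Step 3: The all-in procedure, for any $\gamma$.** Proposition 1 gives
$$\big|\widehat V^{-1/2}(A-\widehat A)M^{1/2}\big|^2\xrightarrow{D}|G|^2\sim\chi^2_{dp}.$$
If $|v|<c_2$, then $(A,u)$ is feasible in (4) with probability tending to $1-\alpha_{11}$. By (2), feasibility implies $\mathcal C_1$. We may therefore take $f(v)=(1-\alpha_{11})\mathbf 1\{|v|<c_2\}$, for which $\mathrm Ef(Z)=(1-\alpha_{11})(1-\alpha_{12})$.

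**Step 4: Both procedures, for $\gamma\ne1$.** For the plug-in procedure, let $q=q^{(1)}$ and $c=\Phi^{-1}(1-\alpha_1)>0$. For the all-in procedure, let $q_\ell(K)=c_2\sqrt{K_{\ell\ell}}$ and $c=c_2$. In both cases,
$$w^{(1)}_\ell\ge q_\ell(\widehat A\widehat A^\top)\ge c|\widehat A_\ell|.\tag{EC.3}$$
For (3), this holds because a joint quantile is at least the marginal one. For (4), take $A'=\widehat A$.

Let $a=J(\theta^c)\Sigma(\theta^c)^{1/2}$, so that $\sqrt mA\to a$. If $a_\ell=0$, then $J_\ell(\theta^c)=0$, and the Lipschitz property of $J$ gives $A_\ell=O(1/m)$.

Suppose that $\gamma<1$ or $a_\ell=0$. In either case $\sqrt BA_\ell\to0$, so Proposition 1 gives
$$\sqrt B\big(A_\ell u+c|\widehat A_\ell|\big)\xrightarrow{D}c\,\big|\big((V^c)^{1/2}G\big)_\ell\big|.$$
The limit is positive almost surely. By (EC.3), inequality $\ell$ in (2) holds with probability tending to one. This settles $\gamma<1$, with $f\equiv1$.

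Suppose now that $\gamma>1$. Proposition 1 gives $\sqrt m\widehat A\xrightarrow{p}a$, and (EC.3) gives
$$\sqrt m\big(A_\ell u+w^{(1)}_\ell\big)\ge\sqrt mA_\ell u+q_\ell(m\widehat A\widehat A^\top).$$
By lower semicontinuity, inequality $\ell$ in (2) holds with probability tending to one whenever $a_\ell v+q_\ell(aa^\top)>0$. Rows with $a_\ell=0$ were handled above. We may therefore let $f(v)$ be the indicator that this strict inequality holds for every row with $a_\ell\ne0$. Hyperplanes have probability zero under the law of $Z$, so
$$\mathrm Ef(Z)\ge\Pr\{-aZ\le q(aa^\top)\}.$$
For the plug-in procedure, the right side is at least $1-\alpha_1$ by the definition of $q^{(1)}$. For the all-in procedure, it is at least $\Pr\{|Z|\le c_2\}=1-\alpha_{12}$ by the Cauchy–Schwarz inequality. $\square$

*Remark.* The printed limit does hold for $\mathcal C_1\cap\mathcal C_2$ in one natural case. Consider the plug-in procedure with $\gamma>1$ and no zero row in $a$. Suppose $q^{(1)}$ and $q^{(2)}$ are continuous and attain their levels exactly at $aa^\top$ and $V^c$, respectively. Along local sequences, Slutsky's lemma then gives $\Pr\{\mathcal C_2\}\to1-\alpha_2$. It also gives $\Pr\{\mathcal C_1\}\to f(v)$ for $v$ outside finitely many hyperplanes. Bounded convergence yields $\Pr\{\mathcal C_1\cap\mathcal C_2\}\to(1-\alpha_1)(1-\alpha_2)$.

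## EC.3. Proof of Proposition 2

Use the model of Section 2 with $i=1$, all $g_\ell\ne0$, and equicoordinate quantiles. Let $\Theta=[-1,1]$, so that the maximum likelihood estimator is the sample mean clipped to $\Theta$, and $\Sigma\equiv1$. The means are linear, and the noise is nonsingular Gaussian with a law free of $\theta$. Both sets of assumptions therefore hold.

Here $A=g/\sqrt m$ and $u\xrightarrow{D}Z$, and $(\widehat A,\widehat V,M)$ is independent of $\widehat\theta$. Put $\rho=\tau$ if $\gamma=1$ and $\rho=0$ if $\gamma>1$. Proposition 1 gives $\sqrt m\widehat A\xrightarrow{D}g+\rho T$, where $T$ has standard normal coordinates and a law free of $\tau$. Since $n=m^2$, both $\bar D-\mu(\widehat\theta)$ and $w^{(2)}$ are $o_p(m^{-1/2})$. Consequently, if $\sqrt mw^{(1)}\xrightarrow{D}\omega$, then
$$\Pr\{\mathcal C\}\to\Pr\{gZ+\omega\ge0\},$$
with $\omega$ independent of $Z$. The boundary has probability zero because every $g_\ell\ne0$.

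(a) Take $k=2$ and $g=1$. For $\gamma>1$ we have $\omega=\Phi^{-1}(1-\alpha_1)$. The limit is $1-\alpha_1$, which exceeds $(1-\alpha_1)(1-\alpha_2)$.

(b) Take $k=2$, $g=1$, $\tau=3/8$ and $\alpha_1=\alpha_2=1-\Phi(2)$. For $\gamma=1$ we have $\omega=2|X|$ with $X\sim\mathrm N(1,9/64)$. Since $Z+2X\sim\mathrm N(2,25/16)$, the limit is at most
$$\Pr\{Z+2X\ge0\}+\Pr\{X<0\}=\Phi(8/5)+\Phi(-8/3)<0.950.$$
The nominal level is $\Phi(2)^2>0.955$.

(c) Take $k=3$, $g=(1,-1)^\top$, $\alpha_{11}=\alpha_2=0.01$ and $\alpha_{12}=0.1$. Calibration (5) gives $\alpha_1=0.0545$, so the nominal level exceeds $0.936$. Because $p=1$, (4) reduces to
$$w^{(1)}_\ell=c_2\Big(|\widehat A_\ell|+c_1\sqrt{\widehat V_{\ell\ell}/M}\Big).$$
Thus $\omega_\ell=c_2(|g_\ell+\rho T_\ell|+c_1\rho)$. For $\gamma>1$, the limiting coverage is $\Pr\{|Z|\le c_2\}=0.9$. For $\gamma=1$, it tends to $0.9$ as $\tau\downarrow0$ by bounded convergence. It is therefore below $0.936$ for every sufficiently small $\tau>0$. $\square$

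## EC.4. Discussion of Assumption 1

**Part (iv)(b) is unnecessary for the iterated limit.** It is used only in Step 2. For fixed $\widehat\theta$ in a small neighborhood $U$ of $\theta^c$, the matrix $V(\widehat\theta)$ is finite and positive definite. Step 2 then applies with $V(\widehat\theta)$ in place of $V^c$, using the ordinary central limit theorem and law of large numbers. Fatou's lemma and (1) give
$$\liminf_{n\to\infty}\Pr\{\mathcal C\}\ge(1-\alpha_2)\Pr\{\mathcal C_1,\ \widehat\theta\in U\}.$$
By Steps 1, 3 and 4, the last probability has limit inferior at least $\kappa$ as $m\to\infty$.

**Part (iv)(b) cannot be omitted for the joint limit.** Take Bernoulli data with irrational mean $\theta^c$, $k=2$, $\mu\equiv0$ and $\gamma>1$. Let $\xi(\theta)$ be standard normal unless $\theta=j/s$ with $s$ prime and $0<j<s$. At such points, let $\xi$ equal $s^{1/4}$ with probability $1/(1+\sqrt s)$ and $-s^{-1/4}$ otherwise. The noise always has mean zero and variance one. The design points almost surely avoid the exceptional values, so (iv)(a) holds.

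Let $m$ run through the primes with $n=\lceil m^{1/4}\rceil$. With probability tending to one, every replication equals $-m^{-1/4}$, so $w^{(2)}=0$. Since $w^{(1)}=O_p(B^{-1/2})=o_p(m^{-1/4})$, coverage tends to zero.

**The usual quantile rules are regular.** Let $s_\ell(K)=1$ for the equicoordinate rule and $s_\ell(K)=\sqrt{K_{\ell\ell}}$ for the studentized rule. Set $q(K)=\lambda(K)s(K)$, where $\lambda(K)$ is the least $\lambda\ge0$ with $\Pr\{\mathrm N(0,K)\le\lambda s(K)\}\ge1-\delta$. The scaling property is immediate. If $K_j\to K$ and $\lambda(K_j)\to\lambda<\infty$, then (T3), applied to complements, gives $\Pr\{\mathrm N(0,K)-\lambda s(K)\le0\}\ge1-\delta$. Hence $\lambda\ge\lambda(K)$, so $\lambda(\cdot)$ and each $q_\ell$ are lower semicontinuous.

**Regularity cannot be omitted.** Take $k=3$ and $\mu\equiv0$, and let the coordinates of $\xi$ be independent centered Bernoulli$(1/4)$ variables. Use the equicoordinate rule for $q^{(1)}$ and let $n=o(B)$, so that $w^{(1)}=o_p(n^{-1/2})$. Set $\alpha_1=0.01$ and $\alpha_2=0.1$. Let $q^{(2)}$ give a coordinate of smallest variance its marginal $0.91$-quantile, and choose the other coordinate to reach joint level $0.9$.

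With probability tending to one, the sample variances are ordered like the sample means, because $x(1-x)$ is increasing near $1/4$. Coverage then requires both standardized sample means to be at least $-\Phi^{-1}(0.91)+o_p(1)$. Its limit superior is at most $0.91^2<0.83$, whereas the nominal level is $0.891$.
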